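\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathbb F_2}
\newcommand{\cN}{\mathcal N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{\bf Forecasting Heterogeneous Network Cascades:\\
A Computational Dichotomy under\\ Learning Parity with Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Individuals differ both in how they receive a cascade and in how strongly they pass it on. The double mixture model of Yuan, Huang and Adeel describes the first kind of heterogeneity and has a closed-form posterior. We determine how much of the second kind can be added. In the exponential transmission model, let each node receive through one of $K$ layers and transmit with a hidden infectiousness drawn from a fixed law $\mu$. If $\mu$ is a point mass, or if $K=1$ and $\mu$ has a log-concave density that can be evaluated, then the likelihood, the posterior and the Bayes forecast can be approximated in polynomial time whenever rates and horizons are polynomially bounded. For every other pair $(\mu,K)$, apart from log-concave laws on one layer, we construct networks on which these tasks are intractable for \emph{typical cascades generated by the model itself}. This requires a mild regularity condition on $\mu$ and the quasi-polynomial hardness of learning parity with noise. On these networks all parameters are known and the observed history asymptotically determines the future size of the cascade, yet no polynomial-time forecaster asymptotically improves on a constant. For gamma infectiousness on one layer, the threshold is at dispersion one. With two layers, any regular nonconstant infectiousness gives hardness.
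\end{abstract}

\noindent\textit{Keywords:} average-case complexity, frailty, log-concavity, multi-layer networks, superspreading

\section{Introduction}

An infection, a message or a research idea moves through a population along a network of contacts, and leaves behind the time at which each individual was reached. Statistical models of these times are used to reconstruct the network and to predict how far a cascade in progress will go. The standard continuous-time model gives each edge a fixed transmission rate (Gomez-Rodriguez et al., 2011). Its likelihood is explicit, and recovery guarantees are available (Abrahao et al., 2013; Daneshmand et al., 2014).

Real cascades vary more than fixed rates allow. One remedy is to draw the network of each cascade from a short list (Wang et al., 2014; Hoffmann et al., 2020). Yuan, Huang and Adeel (2025) move the randomness to the individual. In their double mixture model, each node draws a hidden status in each cascade, and the status selects the layer through which the node can be activated. This produces $2^N$ diffusion patterns on $N$ nodes, but the posterior still factorizes, so the E-step of their algorithm is explicit.

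Yuan et al.\ motivate their model by noting that status affects transmission as well as reception. The model itself covers only reception. The omitted effect can be large. Superspreading is commonly described by a gamma-distributed individual infectiousness, whose shape, or dispersion, parameter is often estimated to be well below one (Lloyd-Smith et al., 2005). The obstacle to including it is that a receiver's status enters one factor of the likelihood, while a sender's status enters the factors of all its children. It is therefore natural to ask which kinds of individual heterogeneity are compatible with efficient inference.

Existing lower bounds do not answer this question. Various infection probabilities are hard to compute (Shapiro and Delgado-Eckert, 2012; Rosenkrantz et al., 2022), but these results start from a known state, from which the expected infected fraction is easy to estimate by simulation. Latent Dirichlet allocation has the same algebraic form of posterior as a one-layer cascade with gamma infectiousness. For that model, Sontag and Roy (2011) obtain efficient sampling from log-concavity and worst-case hardness for extremely small Dirichlet parameters. Worst-case data, however, may be data that the model almost never produces. Gupta et al.\ (2024) prove cryptographic hardness of posterior sampling on typical data by building a one-way function into a high-dimensional prior. Here the prior is a product of copies of a prescribed one-dimensional law, which may be arbitrarily close to log-concave.

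In this paper, we give a classification that holds on typical data. Inference takes polynomial time if senders are homogeneous, or if there is one layer and infectiousness is log-concave (Theorem~\ref{thm:easy}). This direction uses known tools. Our main result is the converse, under a regularity condition and a standard cryptographic assumption (Theorem~\ref{thm:main}). In every remaining case there are networks whose cascades encrypt the infectiousness of a node: the activation times determine it, but no efficient algorithm can extract it. Consequently, the Bayes forecast can explain asymptotically all the variance of the future cascade size while efficient forecasts explain none. The same networks make the E-step and the likelihood intractable, and they hide the diffusion structure from any fixed number of cascades. In this sense the double mixture model is maximal, since it tolerates no regular random infectiousness at all. The networks are specially constructed, so our results rule out general guarantees and make no claim about a particular data set.

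\section{Directed graph model for cascade data}

Consider $N$ nodes, one of which is a known source activated at time $0$. Let $e_{ji}\ge0$ be the transmission rate from $j$ to $i$. We use the exponential model throughout: an inactive node $i$ is activated at rate $\sum_j e_{ji}$, summed over the currently active $j$, and then stays active. The \emph{history} in a window of length $T$ is $H_T=(t_1,\dots,t_N)$, where $t_i$ is the activation time of $i$, censored at $T$. Its likelihood is the product, over nodes other than the source, of
\begin{equation}\label{eq:node}
P_i(H_T;e_{\cdot i})=\Big(\sum_{j:t_j<t_i}e_{ji}\Big)^{\mathbf 1(t_i<T)}
\exp\Big\{-\sum_j e_{ji}(t_i-t_j)_+\Big\}.
\end{equation}
Equivalently, each edge carries an independent Poisson process of rate $e_{ji}$, and a node is activated at the first point on an incoming edge whose tail is active.

\section{Method}

\subsection{Mixture model with heterogeneous senders}

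Fix an integer $K\ge1$ and a probability law $\mu$ on $(0,\infty)$. A \emph{network} $\cN$ consists of weight matrices $\Theta^{(1)},\dots,\Theta^{(K)}\in\mathbb R_+^{N\times N}$ and a probability vector $(\pi_{ik})_{k\le K}$ for each node. In each cascade, node $i$ draws a layer $Z_i$ with $\Prob(Z_i=k)=\pi_{ik}$ and an \emph{infectiousness} $\nu_i\sim\mu$. All draws are independent and unobserved. The rates are
\[
e_{ji}=\nu_j\,\Theta^{(Z_i)}_{ji},
\]
and the likelihood is
\begin{equation}\label{eq:lik}
L(H_T)=\int\prod_{i}\sum_{k=1}^K\pi_{ik}\,
P_i\big(H_T;(\nu_j\Theta^{(k)}_{ji})_j\big)\,\mu^{\otimes N}(d\nu).
\end{equation}
Taking $K=2$ and $\nu\equiv1$ gives the double mixture model. Taking $K=1$ and a gamma law gives a network model of superspreading.

We call $(\mu,K)$ \emph{benign} if $\mu$ is a point mass, or if $K=1$ and $\mu$ has a log-concave density.

\subsection{Model inference}

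For $T'>T$, let $S$ be the fraction of nodes active at time $T'$. The \emph{Bayes forecast} is $\E(S\mid\cN,H_T)$. An instance is \emph{bounded} if $T$, $T'$ and all nonzero weights lie in $[N^{-2},N^2]$. The exponent is immaterial, since isolated nodes can be added. Algorithms read and write real numbers to polynomially many bits.

\begin{theorem}\label{thm:easy}
Let $(\mu,K)$ be benign, and suppose that the atom or the density of $\mu$ can be evaluated. For every bounded instance and every history of positive likelihood, randomized algorithms running in time polynomial in the input length and $1/\epsilon$ can
\begin{enumerate}
\item[(i)] sample the posterior of $(\nu,Z)$ within total variation $\epsilon$, up to rounding;
\item[(ii)] with probability $1-\epsilon$, compute $L(H_T)$ within a factor $1\pm\epsilon$ and the Bayes forecast within $\pm\epsilon$.
\end{enumerate}
\end{theorem}

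\noindent\textit{Remark}: The point-mass case is the factorization used by Yuan et al.\ (2025). The other case rests on log-concavity of the posterior, as in Sontag and Roy (2011). The next section shows that these two mechanisms cannot be combined and that there is no third. All proofs are in the Appendix.

\section{Theory}

The converse needs two assumptions.

\begin{assumption}\label{as:reg}
For $\nu\sim\mu$, we have $\E\nu^3<\infty$ and $\E\nu^{-\kappa}<\infty$ for some $\kappa>0$. For each $x$ in the support of $\mu$ there is $C_x$ such that $\mu([x-r,x+r])\ge\exp(-r^{-C_x})$ for all small $r>0$.
\end{assumption}

This holds for all gamma, Weibull, log-normal and inverse Gaussian laws, and for all finitely supported laws on $(0,\infty)$.

\begin{assumption}\label{as:lpn}
Let $m=n^2$. Let $A\in\F^{m\times n}$, $\bar s\in\F^n$ and $y\in\F^m$ be uniform, and let $\bar e\in\F^m$ have i.i.d.\ $\mathrm{Bern}(1/4)$ entries, all independent. For every constant $C$, circuits of size $\exp(\log^C n)$ distinguish $(A,A\bar s+\bar e)$ from $(A,y)$ with advantage $o(1)$.
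\end{assumption}

This is the quasi-polynomial form of the learning parity with noise assumption (Blum et al., 1993). The best known running time with polynomially many samples is $2^{O(n/\log\log n)}$ (Lyubashevsky, 2005).

We call a procedure \emph{efficient} if it is computed by randomized circuits of size polynomial in $N$. This includes all polynomial-time algorithms. Probabilities below are over a random network and a cascade drawn from the model on that network.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:reg} and~\ref{as:lpn} hold and that $(\mu,K)$ is not benign. There is a sequence of random bounded instances $(\cN,T)$ with $N\to\infty$, each with two marked nodes $1$ and $2$ called hubs, such that the following hold.
\begin{enumerate}
\item[(i)] Some function of $(\cN,H_T)$ equals $(\nu_1,\nu_2)+o_P(1)$.
\item[(ii)] Let $\nu_1',\nu_2'$ be fresh independent draws from $\mu$. Every efficient test accepts $(\cN,H_T,\nu_1,\nu_2)$ and $(\cN,H_T,\nu_1',\nu_2')$ with probabilities that differ by $o(1)$.
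\end{enumerate}
\end{theorem}

The first consequence is the largest possible gap in forecasting accuracy.

\begin{corollary}[Forecasting]\label{cor:forecast}
Under the hypotheses of Theorem~\ref{thm:main}, there are random bounded instances $(\cN,T,T')$ with $\Var(S)\to\Var(e^{-\nu})>0$ such that
\[
\E\{S-\E(S\mid\cN,H_T)\}^2\to0,
\qquad\text{but}\qquad
\E(S-\hat S)^2\ge\Var(S)-o(1)
\]
for every efficient forecaster $\hat S=\hat S(\cN,H_T)$.
\end{corollary}

\begin{corollary}[Diffusion structure]\label{cor:structure}
Under the hypotheses of Theorem~\ref{thm:main}, there are random bounded instances in which $N-o(N)$ nodes have a common unique parent. This parent is one of the two hubs, chosen by a fair coin, and the rest of the network is known. Given any fixed number $C_0$ of independent cascades, the Bayes rule misidentifies the parent with probability at most $\{\sum_x\mu(\{x\})^2\}^{C_0}+o(1)$. Every efficient rule errs with probability at least $1/2-o(1)$.
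\end{corollary}

In particular, when $\mu$ has no atoms, one cascade suffices for the Bayes rule.

\begin{corollary}[E-step and likelihood]\label{cor:estep}
Under the hypotheses of Theorem~\ref{thm:main}, no efficient procedure performs either of the following tasks with probability $1-o(1)$ over the cascade, uniformly over bounded instances:
\begin{enumerate}
\item[(i)] computing $\E(\nu_1\mid\cN,H_T)$ within $o(1)$;
\item[(ii)] computing $L(H_T)$ within a fixed constant factor.
\end{enumerate}
\end{corollary}

\noindent\textit{Remark 1}: Under Assumption~\ref{as:lpn}, the usual infectiousness laws are classified as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Law $\mu$ & $K=1$ & $K\ge2$\\
\hline
Point mass & polynomial & polynomial\\
Gamma or Weibull, shape $\ge1$ & polynomial & hard\\
Gamma or Weibull, shape $<1$ & hard & hard\\
Log-normal, inverse Gaussian, two-point & hard & hard\\
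\hline
\end{tabular}
\end{center}
The two-point case also settles the row-wise version of the double mixture model, in which each sender chooses between layers $\Theta$ and $\Psi$. That model is hard already for $\Psi=2\Theta$.

\medskip
\noindent\textit{Remark 2}: The difficulty in Theorem~\ref{thm:main} is that we cannot choose the data. A slight failure of log-concavity can be amplified into a sharply bimodal posterior, but only by an unlikely pattern of activations. We therefore include many copies of a small subnetwork, so that the pattern occurs in one of them. A symmetry makes the hidden bits of that copy uniform (Appendix~\ref{app:bits}). The cascade must then connect the successful copies and no others, although it cannot wait for two events before acting. We achieve this with random masks that are uncovered only when a prescribed logical condition holds (Appendix~\ref{app:guard}). The connected copies generate an instance of learning parity with noise, whose secret conceals the hubs (Appendix~\ref{app:main}).

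Several ingredients are adapted from other subjects. The symmetric encoding of parity is that of Cai, F\"urer and Immerman (1992). Repeating a preparation until success is signalled, and joining the successes, resembles the scheme of Knill, Laflamme and Milburn (2001). The masks are a form of conditional disclosure of secrets (Gertner et al., 2000), and splitting bits into shares to resist leakage follows Chari et al.\ (1999).

\section{Conclusion}

Under Assumptions~\ref{as:reg} and~\ref{as:lpn}, the exponential cascade model admits efficient inference on all bounded networks only when senders are homogeneous, or when there is one layer and infectiousness is log-concave. Outside these cases, knowing the parameters and observing every activation does not suffice, and a guarantee must restrict the network.

Our networks have large degrees and widely separated time scales, and the forecast horizon is much longer than the observation window. We do not know whether the same boundary holds for bounded degrees, or for the Rayleigh and power-law transmission models. Corollary~\ref{cor:structure} concerns a fixed number of cascades and does not preclude efficient recovery from many.

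\appendix
\section*{Appendix}

The positive constants $c,C$ depend only on $(\mu,K)$ and may change from line to line. Two laws are \emph{close} if their total variation distance is $o(1)$. We describe networks with real parameters. Rounding these to $N$ bits gives a close law for the cascade.

\section{Proof of Theorem~\ref{thm:easy}}

If $\mu$ is a point mass, (\ref{eq:lik}) is an explicit product, and the $Z_i$ are independent under the posterior.

Otherwise $K=1$ and $\mu$ has a log-concave density $f$. Then $L=\int e^{\varphi}$, and the posterior density is proportional to $e^\varphi$, where
\[
\varphi(\nu)=\sum_j\log f(\nu_j)+\sum_{i:0<t_i<T}\log(a_i^\top\nu)-a_0^\top\nu
\]
is concave. The vectors $a_0,a_i$ are nonnegative and polynomially bounded, and each $a_i$ in the sum has an entry of at least $N^{-2}$. A log-concave density satisfies $f(x)\le Ce^{-cx}$, and $f\ge c$ on some compact interval $I\subset(0,\infty)$. Hence, for a polynomial $p=p(N)$, we have $|\varphi|\le p$ on $I^N$ and $\varphi\le p-c\|\nu\|_1$ everywhere. Since $\int_{\varphi<-\Delta}e^\varphi\le e^{-\Delta/2}\int e^{\varphi/2}$, some polynomially large $\Delta\ge p+2$ makes this integral at most $\epsilon L$.

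Put $D=\lceil\Delta^2/\epsilon\rceil$ and consider the convex body
\[
\{(\nu,y)\in\mathbb R^N\times\mathbb R^D:\ 0\le y_l\le1+\varphi(\nu)/D\text{ for all }l\}.
\]
It contains $I^N\times[0,1/2]^D$ and has polynomial diameter. Its fibre over $\nu$ has volume $(1+\varphi/D)_+^D$. This is at most $e^\varphi$, and at least $e^{\varphi-\epsilon}$ when $|\varphi|\le\Delta$. For such a body, a membership oracle allows volume estimation within $1\pm\epsilon$ and $\epsilon$-approximate uniform sampling in polynomial time (Dyer et al., 1991; Kannan et al., 1997). After adjusting $\epsilon$, we obtain the likelihood and a posterior sample.

In both cases the cascade is a Markov chain given $(\nu,Z)$. Running it forward from posterior samples and averaging gives the forecast. \qed

\section{Hidden bits}\label{app:bits}

From now on, Assumption~\ref{as:reg} holds and $(\mu,K)$ is not benign. Let $D\subset[0,\infty)$ be the closed support of $\mu$, and let $Y\sim\mu$.

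\begin{lemma}\label{lem:wells}
There are an integer $M\ge1$ and constants $\beta,\gamma>0$, $\lambda,a\ge0$ and $\pi_0\in(0,1]$, with $\pi_0=1$ if $K=1$, such that
\[
F(x)=e^{-\beta x}\{\pi_0+(1-\pi_0)e^{-ax}\}\,\E\big[(x+\lambda Y)^Me^{-\gamma Y}\big]
\]
has finitely many, and at least two, maximizers on $D$.
\end{lemma}

\begin{proof}
Fix $x_*\in(\inf D,\sup D)$. The function $V(x)=\log F(x)+\beta x$ does not depend on $\beta$. We first choose the other constants so that $V$ is strictly increasing and $V''(x_*)>0$.

Suppose that $\mu$ is not log-concave. We claim that $P(x)=\E[(x+Y)^Me^{-\gamma Y}]$ fails to be log-concave on $(0,\infty)$ for some $M$ and $\gamma$. Assume otherwise, and take $s$ with $\Prob(Y<s)>0=\Prob(Y=s)$. Let $\Gamma_M$ be an independent gamma variable with shape $M+1$ and rate $\gamma=M/s$. On $(0,\infty)$, the density of $\Gamma_M-Y$ is proportional to $e^{-\gamma x}P(x)$. Thus $\Gamma_M-Y$, conditioned to be positive, is log-concave. As $M\to\infty$, it converges in law to $s-Y$ conditioned on $Y<s$. Weak limits of log-concave laws, with point masses included, are log-concave (Borell, 1974). So $Y$ given $Y<s$ is log-concave, and letting $s\to\infty$ gives a contradiction. Hence $(\log P)''(x_0)>0$ for some $x_0>0$. Take $\pi_0=1$ and $\lambda=x_*/x_0$.

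If $\mu$ is log-concave, then $K\ge2$. Take $\lambda=0$, $\gamma=1$, $a\ge1$, $\pi_0/(1-\pi_0)=e^{-ax_*}$ and $M=\lceil a(x_*+1)\rceil$. Since $x\le x_*+e^{a(x-x_*)}$,
\[
V'(x)=\frac Mx-\frac{a}{1+e^{a(x-x_*)}}>0.
\]
Also $V''(x_*)=a^2/4-M/x_*^2>0$ for large $a$.

As $V(x)=O(\log x)$ at infinity, $V(x)-\beta x$ attains its maximum on $D$ for each $\beta>0$. Suppose that the maximizer $x(\beta)$ is always unique. It is then continuous in $\beta$. It tends to $\sup D$ as $\beta\to0$, because $V$ is strictly increasing. It tends to $\inf D$ as $\beta\to\infty$, because $V$ is finite on $(0,\infty)$ and $0$ is not an isolated point of $D$. So $x(\beta)$ takes every value in $(\inf D,\sup D)$. Then $x_*$ is an interior maximizer for some $\beta$, contradicting $V''(x_*)>0$.

Thus some $\beta$ gives at least two maximizers. There are finitely many, since $F$ is entire, is not constant, and tends to $0$ at $+\infty$.
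\end{proof}

Call these maximizers \emph{wells}, and let $u<v$ be the two smallest. For large $n$, set
\[
b=\lceil\log n\rceil,\qquad d=b^2,\qquad \rho=b^{-5},\qquad \delta=e^{-b^2}.
\]

\paragraph{Encoding a linear system.}
Take a homogeneous linear system over $\F$ with $O(d)$ unknowns. Suppose that each equation involves at most three unknowns and each unknown occurs in $O(1)$ equations. Let $\mathcal C$ be the solution space. Create \emph{main nodes} $(p,0)$ and $(p,1)$ for each unknown $p$. Create a further main node $(e,\xi)$ for each equation $e$ and each solution $\xi$ of $e$ in its own unknowns. The \emph{constraints} are the sets
\[
\{(p,0),(p,1)\}\quad\text{and}\quad
\{(p,i)\}\cup\{(e,\xi):\xi_p\ne i\}\qquad(p\text{ in }e,\ i\in\F).
\]
For a vector $x$ indexed by the main nodes and a constraint $I$, put $x_I=\sum_{j\in I}x_j$ and $\theta_I=(|I|-1)u+v$. The \emph{pattern} of $z\in\mathcal C$ is the vector with value $v$ at the nodes $(p,z_p)$ and $(e,z|_e)$, and value $u$ elsewhere.

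A vector of wells satisfies $x_I=\theta_I$ for all $I$ if and only if it is a pattern. Indeed, these equalities say that each constraint has one entry $v$ and all other entries $u$. The constraints of the first kind then define an assignment $z$. Those of the second kind say that, for each $e$, exactly one $(e,\xi)$ has value $v$ and that $\xi$ agrees with $z$.

The group $\mathcal C$ permutes the main nodes by $(p,i)\mapsto(p,i+z_p)$ and $(e,\xi)\mapsto(e,\xi+z|_e)$. This maps constraints to constraints and acts simply transitively on patterns. Write $z\cdot x$ for the permuted vector.

\paragraph{Blocks.}
A \emph{probe} is an exponential time whose rate is a nonnegative linear form in the infectiousness of some nodes. When $K\ge2$, the form may be chosen at random from two possibilities. Probes are independent given the infectiousness. A probe \emph{fires} if its time is less than $1$.

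A \emph{block} consists of the main nodes, with i.i.d.\ infectiousness $x_j\sim\mu$, and $R$ copies of each of the following items.
\begin{itemize}
\item For each main node $j$: a new auxiliary node with infectiousness $Y$, then $M$ \emph{required} probes of rate $\delta(x_j+\lambda Y)$, and a \emph{forbidden} probe of rate $\beta x_j+\gamma Y$. If $\pi_0<1$, add a forbidden probe whose rate is $0$ with probability $\pi_0$ and $ax_j$ otherwise.
\item For each constraint $I$: a required probe of rate $\delta x_I$ and a forbidden probe of rate $x_I/\theta_I$.
\end{itemize}
The block \emph{succeeds} if every required probe fires and no forbidden probe does.

\begin{lemma}\label{lem:block}
Let $R$ be a sufficiently large constant power of $b$. A block succeeds with probability at least $\exp(-b^{C})$. Given success, the joint law of $x$ and the firing times is within total variation $e^{-b^2/2}$ of the law of $(z\cdot x^\circ,U)$. Here $z,x^\circ,U$ are independent, $z$ is uniform on $\mathcal C$, and every coordinate of $x^\circ$ is within $\rho$ of the pattern of $0$.
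\end{lemma}

\begin{proof}
Let $\ell_1,\dots,\ell_k$ be the rates of the required probes divided by $\delta$, so that $k=O(Rd)$. Let $\Phi$ be $\prod_h\ell_h$ times the conditional probability that no forbidden probe fires. On success, the infectiousness values and the firing times $t\in[0,1]^k$ have sub-probability density
\begin{equation}\label{eq:sub}
\delta^k\,\Phi\,\exp\Big(-\delta\sum_ht_h\ell_h\Big)
\end{equation}
with respect to the product of the prior and Lebesgue measure. Let $\mathbb Q$ be the prior reweighted by $\Phi/\E\Phi$. Integrating $\Phi$ over the auxiliary nodes gives $W(x)^R$, where
\[
W(x)=\prod_jF(x_j)\prod_Ix_Ie^{-x_I/\theta_I}.
\]
Let $W_*\ge e^{-Cd}$ be the product of the maxima of these factors, with $F$ maximized over $D$. Every pattern attains $W_*$.

Call a vector $x$ with entries in $D$ \emph{bad} if it is not within $\rho$ of a pattern in the supremum norm. There is a constant $q$ such that $W(x)\le W_*e^{-c\rho^q}$ for bad $x$. To see this, suppose first that some $x_j$ is farther than $\rho$ from every well. The bound then holds because $\max_DF-F$ has a zero of finite order at each well and is bounded below on $D$ away from the wells. Otherwise, round $x$ to a vector of wells. This vector violates some equality $x_I=\theta_I$. There are only finitely many possible sums, so that factor loses a constant proportion of its maximum.

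On the box of radius $r$ about a pattern, $W\ge W_*e^{-Cdr}$. Take $r=c\rho^q/(2Cd)$. By Assumption~\ref{as:reg}, the box has prior mass at least $\exp(-b^{C_1})$, where $C_1$ does not depend on $R$. For $R$ a large power of $b$, it follows that
\[
\mathbb Q(\text{bad})\le\exp(-cR\rho^q/2+b^{C_1})\le e^{-b^2},
\qquad \E\Phi\ge e^{-CRd}.
\]
The law of $x$ under $\mathbb Q$ is invariant under $\mathcal C$, and the $\rho$-boxes about the patterns are disjoint. Conditioned on not being bad, $x$ therefore has the form $z\cdot x^\circ$ in the statement.

It remains to remove the last factor in (\ref{eq:sub}). Put $X=R\sum_jx_j+\sum Y$, where the second sum is over auxiliary nodes. Then $\sum_h\ell_h\le CX$, so that factor lies in $[1-C\delta X,1]$. The forbidden probes contribute at most $e^{-\min(\beta,\gamma)X}$ to $\Phi$. Using $\ell\le\eta^{-1}e^{\eta\ell}$ with a small constant $\eta$ gives $\Phi\le e^{CRd-cX}$. Thus $\E_{\mathbb Q}e^{cX}\le e^{CRd}$, and $\E_{\mathbb Q}X\le CRd$. The normalization of (\ref{eq:sub}) is therefore within $O(\delta Rd)$ of the product of $\mathbb Q$ and the uniform law. Its total mass is at least $\delta^k\E\Phi/2\ge\exp(-b^C)$.
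\end{proof}

We call $x_{(p,1)}$ the \emph{signal} of the unknown $p$. In $z\cdot x^\circ$, it is within $\rho$ of $u$ if $z_p=0$ and within $\rho$ of $v$ if $z_p=1$. Changing $z_p$ exchanges $x_{(p,0)}$ and $x_{(p,1)}$.

\section{Guarded experiments}\label{app:guard}

\begin{lemma}\label{lem:mask}
Let $\zeta=\sum_l\zeta_l$ be a sum of independent variables with $\Var\zeta=\varsigma^2>0$ and $\sum_l\E|\zeta_l-\E\zeta_l|^3\le B\varsigma^2$. If $G$ is an independent standard normal variable, then for $\sigma>0$ and $y\in\mathbb R$,
\[
\TV(\zeta+\sigma G+y,\ \zeta+\sigma G)\le B/\sigma+|y|/\varsigma.
\]
\end{lemma}

\begin{proof}
By the $L^1$ Berry--Esseen theorem (Goldstein, 2010), $\zeta$ can be coupled with a normal variable $\zeta'$ of the same mean and variance so that $\E|\zeta-\zeta'|\le B$. Shifting a normal law of standard deviation $\sigma$ by $t$ moves it by at most $|t|/(2\sigma)$ in total variation. Replace $\zeta$ by $\zeta'$ on both sides, at total cost $B/\sigma$, and compare the two normal laws.
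\end{proof}

A \emph{guarded experiment} has a set $J$ of hidden nodes with i.i.d.\ infectiousness $\nu_J$, a set of probes, and a set of \emph{readings}. Reading $r$ has a nonnegative linear form $\ell_r(\nu_J)$ and a \emph{guard}. The guard is a nonempty conjunction of clauses, each a disjunction of literals ``$h$ fires'' or ``$h$ does not fire''. The \emph{record} $\mathcal O$ lists the probes that fire, their times, and
\[
\ell_r(\nu_J)+\tau G_r\quad\text{for each $r$ whose guard is true},
\]
where the $G_r$ are independent standard normal variables. The experiment has \emph{size at most $Q$} if the numbers of hidden nodes, probes, readings and literal occurrences are at most $Q$, and if $\tau$ and all nonzero coefficients lie in $[1/Q,Q]$.

The next lemma shows that a cascade can carry out any such experiment while revealing essentially nothing else.

\begin{lemma}\label{lem:compile}
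For an experiment of size at most $Q$, one can efficiently construct a network with $Q^{O(1)}$ nodes, including $J$, whose window $T$ and nonzero weights lie between $Q^{-O(1)}$ and $Q^{O(1)}$, with the following property. There is a function $H^*$ of $\mathcal O$ and of randomness independent of $(\nu_J,\mathcal O)$ such that, as $Q\to\infty$:
\begin{enumerate}
\item[(a)] $(\nu_J,H_T)$ and $(\nu_J,H^*)$ have close laws;
\item[(b)] with probability $1-o(1)$, one can recover from $H^*$ the set of probes that fire and every recorded reading within $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Construction.} A \emph{pool of intensity} $\sum_ja_j\nu_j$ is a set of $n_0$ childless nodes, each with weight $a_j/n_0$ from node $j$. A \emph{fast} edge is one of very large weight. We choose $1/\epsilon,w,\Lambda,T,n_0,n_1,n_2$ and the fast weight in this order, each a sufficiently large power of $Q$. Any larger fast weight also works. All layers agree, except on edges from $J$ into probes with two forms.

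The source has fast edges to $J$. It also starts a chain of $2n_1$ relays. Each relay has fast edges to $n_2$ helpers of its own, and each helper has weight $n_1/(n_2\E\nu)$ to the next relay. Let $c_1,c_2,c_3$ be the relays at positions $n_1$, $(1+\epsilon)n_1$ and $(1+2\epsilon)n_1$. They serve as clocks.

Each probe becomes a node whose weights from $J$ are given by its form. It also has a fast edge from $c_3$. For each clause of each guard, create:
\begin{itemize}
\item a \emph{mask} $U$ of $w^2$ new nodes, with fast edges from $c_2$ and from every $h$ for which ``$h$ fires'' is in the clause;
\item a \emph{key pool} of intensity $\Lambda\sum_{j\in U}\nu_j$, with fast edges from $c_1$;
\item for each literal ``$h$ does not fire'' in the clause, another key pool of the same intensity, with fast edges from $h$.
\end{itemize}
For a reading $r$ with $q_r$ clauses, let $\zeta_r$ be $w$ times the total infectiousness of its masks. Put $\sigma_r^2=\E\zeta_r=q_rw^3\E\nu$. Create a \emph{reading pool} of intensity $\Lambda_r/(T-2)$, where
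\[
\Lambda_r=\zeta_r+(\sigma_r/\tau)\,\ell_r(\nu_J).
\]

\textit{A good event.} Use the Poisson construction of Section 2. With probability $1-o(1)$:
\begin{enumerate}
\item[(G1)] each fast edge has a point within $\epsilon/10$ after its tail is activated, and $c_1,c_2,c_3$ are activated within $\epsilon/10$ of $1,1+\epsilon,1+2\epsilon$;
\item[(G2)] no edge from $J$ to a probe has a point in $[0,\epsilon]\cup[1-\epsilon,1+3\epsilon]$, and no edge into a reading pool has a point in $[0,2]$;
\item[(G3)] no node of a key pool receives two points from its mask in $[0,2]$, and no node of a reading pool receives two points in $[0,T]$.
\end{enumerate}
For (G1), the negative moment in Assumption~\ref{as:reg} shows that all infectiousness values exceed $Q^{-C}$ with probability $1-o(1)$. A polynomial fast weight then makes all fast delays less than $n_1^{-2}$. By Chebyshev's inequality and a union bound, the total rate from each set of helpers is $(1+o(\epsilon))n_1$. The delay of each link in the chain is at least an exponential variable with this rate, and at most $n_1^{-2}$ plus another such variable. Chebyshev's inequality now gives the clock times. Events (G2) and (G3) follow from first-moment bounds, by the choices of $\epsilon$, $T$ and $n_0$.

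Identify the time of a probe in the experiment with the first point on its edges from $J$. On the good event, a probe that fires is activated at exactly that time, which is before $1-\epsilon$. Every other probe is activated by $c_3$. The clauses behave as follows.
\begin{itemize}
\item If a literal ``$h$ fires'' is true, then throughout $[1-3\epsilon/4,1-\epsilon/4]$ the mask is active and $c_1$ is not. The first key pool records the points from the mask in this interval.
\item If a literal ``$h$ does not fire'' is true, then throughout $[1+5\epsilon/4,1+7\epsilon/4]$ the mask is active and $h$ is not. The key pool of $h$ records the points in this interval.
\item If the clause is false, all its key pools are active by time $1+\epsilon/5$, before any node of the mask. The edges from the mask to these pools have no effect.
\end{itemize}

\textit{Simulation.} Let $D_r$ be the number of points entering reading pool $r$ during $[2,T]$. Let $\omega$ consist of the infectiousness outside $J$, the Poisson processes on fast edges, chain edges and edges into key pools, and i.i.d.\ uniform times in $[2,T]$ and uniform node labels for the reading pools. It is independent of $\nu_J$ and the probe times.

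Define a history from the firing times, $(D_r)$ and $\omega$ as follows. Delete the edges from $J$ to probes, and activate each firing probe at its firing time. Delete the edges from the mask of each false clause to its key pools. Place $D_r$ points in reading pool $r$ using the uniform times and labels. Run the remaining edges as usual. On the good event this produces $H_T$. By construction, the mask of a false clause affects it through its infectiousness only by way of $D_r$.

Given $\nu_J$, the probe times and $\omega$, the $D_r$ are independent Poisson variables with means $\Lambda_r$. A Poisson law with mean $t$ is within $C/\sqrt t$ of the rounded $N(t,t)$ law in total variation (see Chen et al., 2011, Chapter 7). We may therefore replace $D_r$ by the nonnegative integer nearest to
\begin{equation}\label{eq:count}
\Lambda_r+\sigma_rG_r=\zeta_r+(\sigma_r/\tau)\{\ell_r(\nu_J)+\tau G_r\}.
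\end{equation}
The cost in total variation is at most $C/\sigma_r+C\E|\Lambda_r/\sigma_r^2-1|\le Q^{C}/w$.

If the guard of $r$ is false, apply Lemma~\ref{lem:mask} to the mask of its first false clause, conditionally on $\nu_J$, the probe times and the other variables that enter the history. Here $B\le Cw$, $\varsigma\ge cw^2$ and $\sigma_r\asymp q_r^{1/2}w^{3/2}$. Removing $\ell_r(\nu_J)$ from (\ref{eq:count}) thus costs at most
\[
Cw/\sigma_r+C\sigma_r\,\E\ell_r(\nu_J)/(\tau w^2)\le Q^Cw^{-1/2}.
\]
The exponent $C$ does not depend on $w$, so the costs sum to $o(1)$. The resulting history $H^*$ uses only $\mathcal O$, $\omega$ and the unrecorded $G_r$. This proves (a).

\textit{Decoding.} In the simulation, (G1), (G3) and the absence of firing times in $[1-\epsilon,1]$ hold with probability $1-o(1)$, for the same reasons as before. The probes that fire are then those activated before time $1$. For each clause of a true guard, they identify a key pool and an interval of length $\epsilon/2$ as above. The number of points in that interval is Poisson with mean $(\Lambda\epsilon/2)\sum_{j\in U}\nu_j$. For large $\Lambda$, Chebyshev's inequality shows that these counts determine every such $\zeta_r$ within $1$. The number of activated nodes in the reading pool gives (\ref{eq:count}) within $1$. We obtain the reading within $2\tau/\sigma_r\le\tau$.
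\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Step 1: the network.}
Set $m=n^2$, $g=b^6$ and $\tau=1/b$. Draw uniform matrices $A'\in\F^{m\times2g}$ and $A\in\F^{m\times n}$. Take a circuit with $O(n^3)$ input, output, copy and addition gates that computes
\[
s=(s',s'')\ \longmapsto\ (A's'+As'',\ s'),\qquad s'\in\F^{2g},\ s''\in\F^n.
\]
We ignore the event, of probability $o(1)$, that $(A',A)$ has a zero row or column. Input and output gates have one port, and the other gates have three. Each wire joins an outgoing port to an incoming port.

Give each gate its own linear system. The unknowns are a value for each port, $d$ \emph{shares} for each port, and the partial sums of these shares. The equations say that the port values obey the gate and that each value is the sum of its shares. No equation links different gates. In a uniform solution, given the port values, the share vectors are independent and uniform subject to their sums.

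For each gate, take an ordered list of $\exp(b^C)$ independent blocks for its system. By Lemma~\ref{lem:block}, for large $C$ every list contains a successful block with probability $1-o(1)$. Call the first one \emph{selected}. That a given block is selected is a conjunction of clauses: one for each of its probes, and one for each earlier block, stating that it fails. Add the hubs $1,2$ as hidden nodes, and include the following readings.
\begin{itemize}
\item \emph{Wire readings.} For each wire, each pair of blocks at its two ends and each $l\le d$, read the sum of the signals of the two $l$th shares. The guard is that both blocks are selected.
\item \emph{Hub readings.} Assign $g$ of the last $2g$ output gates to each hub $j$. For each choice of one block at each of these $g$ gates, read $\nu_j$ plus $b^{-2}$ times the sum of the signals of their port values. The guard is that all $g$ blocks are selected.
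\end{itemize}
This experiment has size at most $Q=\exp(b^{O(1)})$. Apply Lemma~\ref{lem:compile}. For each block of each of the first $m$ output gates, with port value $p$, add a childless \emph{sensor} node with parents $(p,0),(p,1)$ and total rate
\begin{equation}\label{eq:sensor}
\{x_{(p,0)}+2x_{(p,1)}\}/(6vT).
\end{equation}
With probability $1-o(1)$ no sensor edge has a point before its tail is activated. We may thus treat the sensor times as censored exponential variables with rates (\ref{eq:sensor}), conditionally independent of everything else given $\nu_J$.

Finally, pad with isolated nodes so that $N$ is a large fixed power of $Q$, and give fast edges the weight $N^2$. The instance is bounded, $N=\exp(\log^{O(1)}n)$, $T=o(N)$, and all but $o(N)$ nodes are isolated. The hubs are activated at times $O_P(N^{-2})$.

\paragraph{Step 2: an ideal description.}
By Lemma~\ref{lem:compile}(a), we may replace the history outside the sensors by $H^*$. Given the indices of the selected blocks, those blocks are independent and conditioned on success. We replace their laws by those in Lemma~\ref{lem:block}, at total cost $O(n^3e^{-b^2/2})=o(1)$.

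Let $\mathcal B$ consist of $A'$, $A$, the selected indices, all firing times, the infectiousness in unselected blocks, and the vectors $x^\circ$ of selected blocks. Given $\mathcal B$, the solutions $z$ at the gates are independent and uniform, and $\nu_1,\nu_2$ are independent of them and have law $\mu$.

Let $s$ be the vector of values at the input gates. For each wire, add the values at its two ends, and call the resulting vector $\chi$. Evaluating the gates in topological order shows that the port values are in linear bijection with $(s,\chi)$. Hence $s$ and $\chi$ are independent and uniform given $\mathcal B$. The vector of output values is
\begin{equation}\label{eq:out}
o=(A's'+As'',\ s')+\text{a known function of }\chi.
\end{equation}

\paragraph{Step 3: the history determines the hubs.}
By Lemma~\ref{lem:compile}(b), we can find the selected blocks and recover the recorded readings within $\tau$. A wire reading has mean within $2\rho$ of $2u$, $u+v$ or $2v$. Rounding identifies the correct one except with probability $e^{-cb^2}$, and reveals the sum of the two shares in $\F$. Summing over the shares and taking a union bound, we recover $\chi$.

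The sensor of the selected block at output $i\le m$ is activated with probability $p_{o_i}+O(\rho)$, where
\[
p_0=1-e^{-(u+2u+2v-2u+u-v)/(6v)}=1-e^{-(2u+v)/(6v)},\qquad p_1=1-e^{-(u+2v)/(6v)}.
\]
Note that $p_0<p_1$. Let $I_i$ be the indicator of this activation. Estimate $s$ by minimizing $\sum_{i\le m}(I_i-p_{o_i})^2$, with $o$ given by (\ref{eq:out}). By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the matrix $(A',A)$ maps every nonzero vector to one with at least $m/4$ nonzero entries. On this event, Hoeffding's inequality shows that a fixed wrong candidate does as well as $s$ with probability at most $e^{-cm}$. There are $2^{n+2g}$ candidates, so we recover $s$, and hence $o$, with probability $1-o(1)$.

From each hub reading, subtract the contribution of the signals, using their nominal values $u$ or $v$. This estimates $\nu_j$ with error at most $b^{-2}g\rho+\tau+\tau|G|=O_P(1/b)$, which proves (i).

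\paragraph{Step 4: the wire readings conceal $s$.}
Given $\mathcal B$ and all port values, the readings on different wires are independent. Fix a wire, and let $P_{z,z'}$ be the law of its $d$ readings when its end values are $z,z'$. Let $P_l^{ii'}$ be the normal law of the $l$th reading when the two shares are $i,i'$. The means of $P_l^{01}$ and $P_l^{10}$ differ by at most $4\rho=o(\tau)$, so $\|P_l^{01}-P_l^{10}\|_1\le1$ for large $n$. Writing the indicator of each parity condition as $\{1+(-1)^{z+\sum_li_l}\}/2$ gives
\[
P_{z,z'}-P_{z+1,z'+1}
=2(-1)^z\bigotimes_{l=1}^d\Big(\frac14\sum_{i,i'}(-1)^iP_l^{ii'}\Big)
+2(-1)^{z'}\bigotimes_{l=1}^d\Big(\frac14\sum_{i,i'}(-1)^{i'}P_l^{ii'}\Big).
\]
Each factor has norm at most $(\|P_l^{00}-P_l^{11}\|_1+\|P_l^{01}-P_l^{10}\|_1)/4\le3/4$.

Changing $s$ with $\chi$ fixed changes both end values of a wire or neither. At a cost of $O(n^3(3/4)^d)=o(1)$, we may therefore generate all wire readings from their conditional law given $\mathcal B$, $\chi$ and $s=0$. Call the result the \emph{decoupled model}. In it, $s''$ enters only the $m$ selected sensors, and $s'$ enters only those sensors and the two recorded hub readings.

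\paragraph{Step 5: the reduction.}
Given an input $(A,y)$, draw $A'$, build the network, and simulate a cascade together with its infectiousness values. For $i\le m$, let $P_{i,0}$ be the censored exponential law with rate (\ref{eq:sensor}) for the selected block at output $i$. Let $P_{i,1}$ be the same law with $x_{(p,0)}$ and $x_{(p,1)}$ exchanged.

With probability $1-o(1)$, all these blocks exist and both values are at most $2v$ in each. Otherwise we leave the history unchanged. The two rates have ratio at most $2$ and differ by at most $1/(3T)$. The likelihood ratio of $P_{i,0}$ and $P_{i,1}$ is thus at most $2e^{1/3}<3$ in either direction. Hence
\[
\tilde P_{i,k}=\tfrac12(3P_{i,k}-P_{i,k+1}),\qquad k\in\F,
\]
are probability laws. They satisfy
\begin{equation}\label{eq:channel}
\tfrac34\tilde P_{i,k}+\tfrac14\tilde P_{i,k+1}=P_{i,k},
\qquad
\tilde P_{i,0}+\tilde P_{i,1}=P_{i,0}+P_{i,1}.
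\end{equation}
Redraw the time of the $i$th selected sensor from $\tilde P_{i,y_i}$, and call the new history $\tilde H$. Sensors are childless, so no other time needs to change.

Suppose that $y=A\bar s+\bar e$. By (\ref{eq:channel}), given $\bar s$ the redrawn sensors are independent with laws $P_{i,(A\bar s)_i}$. By (\ref{eq:out}), this amounts to replacing $s''$ by $s''+\bar s$ in the sensors. In the decoupled model, $s''$ is uniform and appears nowhere else. Therefore $(\cN,\tilde H,\nu_1,\nu_2)$ is close in law to $(\cN,H_T,\nu_1,\nu_2)$.

Suppose instead that $y$ is uniform. The redrawn sensors have laws $(P_{i,0}+P_{i,1})/2$, which depend only on $\mathcal B$. In the decoupled model, $s'$, $\nu_1$ and $\nu_2$ now appear only in the hub readings. Given $\mathcal B$ and $\chi$, the reading of hub $j$ is $\nu_j+\zeta+\tau G$. Here $\zeta$ is a sum of $g$ independent fair two-point variables, each with a gap of order $b^{-2}$, and the two hubs use disjoint sets of these variables. Apply Lemma~\ref{lem:mask} with $B\le Cb^{-2}$, $\varsigma\ge cb$ and $\sigma=\tau$. Removing $\nu_j$ from its reading costs $O(1/b)$ on average. Thus, for uniform $y$, the laws of $(\cN,\tilde H,\nu_1,\nu_2)$ and $(\cN,\tilde H,\nu_1',\nu_2')$ are close.

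The reduction has circuits of size $N^{O(1)}=\exp(\log^{O(1)}n)$. No computability of $\mu$ is needed. Its constants can be stored to polynomially many bits. The $N$ draws from $\mu$ are independent of the input and lie in $[N^{-C},N^C]$ with probability $1-o(1)$. They can therefore be rounded and, by averaging, fixed in the circuit with a loss of $o(1)$ in advantage. The remaining work is sampling exponential delays, computing shortest paths and redrawing the sensors, all to polynomial precision.

By Assumption~\ref{as:lpn}, an efficient test cannot tell the two cases apart. Writing $\approx$ for a difference of $o(1)$ in its acceptance probability, and taking $y$ uniform in $\tilde H$, we obtain
\[
(\cN,H_T,\nu_1,\nu_2)\approx(\cN,\tilde H,\nu_1,\nu_2)
\approx(\cN,\tilde H,\nu_1',\nu_2')\approx(\cN,H_T,\nu_1',\nu_2').
\]
This proves (ii). \qed

\section{Proofs of the corollaries}

Each proof turns isolated nodes of the network in Step 1 into childless \emph{leaves} attached to a hub. This does not affect the other activation times.

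\begin{proof}[Proof of Corollary~\ref{cor:forecast}]
Attach all isolated nodes to hub $1$ with weight $N^{-2}$, and put $T'=N^2$. The expected number of leaves activated by time $T$ is at most $T\E\nu/N=o(1)$, so Theorem~\ref{thm:main} still applies. By the law of large numbers, $S=1-e^{-\nu_1}+o_P(1)$. This gives the limit of $\Var(S)$, and part (i) shows that the Bayes error vanishes.

We may assume that $\hat S\in[0,1]$. Apply part (ii) to the test that accepts with probability $(1-e^{-\nu_1}-\hat S)^2$. Since $\nu_1'$ is independent of $\hat S$,
\[
\E(S-\hat S)^2=\E(1-e^{-\nu_1'}-\hat S)^2+o(1)\ge\Var(e^{-\nu})-o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:structure}]
Attach all isolated nodes, with weight $1/T$, to a uniformly chosen hub $j$. In each cascade, the fraction of activated leaves is $1-e^{-\nu_j}+o_P(1)$. Compare this fraction with the estimates from Theorem~\ref{thm:main}(i), and choose the hub with the smaller total discrepancy. Up to probability $o(1)$, this fails only if $\nu_1=\nu_2$ in all $C_0$ cascades. This bounds the Bayes error.

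The hubs are activated at times $O_P(N^{-2})$, so with probability $1-o(1)$ no leaf edge has an earlier point. The leaf times can thus be generated from $\nu_j$ alone. Use Theorem~\ref{thm:main}(ii) to replace $\nu_j$ by $\nu_j'$ in this generation, one cascade at a time. The test can simulate the other cascades as in Step 5. After $C_0$ replacements the data are independent of $j$, and the success probability has changed by $o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:estep}]
Since $\mu$ is not a point mass, there is $\eta>0$ with $\sup_x\mu([x-2\eta,x+2\eta])<1$. By Theorem~\ref{thm:main}(ii), no efficient estimator is within $\eta$ of $\nu_1$ with probability $1-o(1)$. We show that either task would give one.

Truncate the estimator in Theorem~\ref{thm:main}(i) at a large constant. Since $\E\nu^2<\infty$ and conditional expectation minimizes squared error, $\E(\nu_1\mid\cN,H_T)-\nu_1\to0$ in $L^2$. This settles the first task.

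For the second, suppose that the approximation factor is $B$. Attach a fixed number $k$ of leaves to hub $1$ with weight $1/T$. Evaluate the likelihood of the original history $H_T$, in which these nodes are inactive, under both networks. The ratio is
\[
\E\{e^{-k\nu_1(1-t_1/T)}\mid\cN,H_T\}=e^{-k\nu_1}+o_P(1).
\]
This ratio is bounded away from zero in probability. Any event of probability $o(1)$ under the new network therefore has probability $o(1)$ under the original one, so both evaluations are accurate with probability $1-o(1)$. Their ratio determines $\nu_1$ within $2k^{-1}\log B+o_P(1)$, which is less than $\eta$ for large $k$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Abrahao, B., Chierichetti, F., Kleinberg, R. and Panconesi, A. (2013). Trace complexity of network inference. \emph{KDD}.
\item Blum, A., Furst, M., Kearns, M. and Lipton, R. (1993). Cryptographic primitives based on hard learning problems. \emph{CRYPTO}.
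\item Borell, C. (1974). Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik} 12.
\item Cai, J.-Y., F\"urer, M. and Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12.
\item Chari, S., Jutla, C., Rao, J. and Rohatgi, P. (1999). Towards sound approaches to counteract power-analysis attacks. \emph{CRYPTO}.
\item Chen, L., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.
\item Daneshmand, H., Gomez-Rodriguez, M., Song, L. and Sch\"olkopf, B. (2014). Estimating diffusion network structures: recovery conditions, sample complexity and soft-thresholding algorithm. \emph{ICML}.
\item Dyer, M., Frieze, A. and Kannan, R. (1991). A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{Journal of the ACM} 38.
\item Gertner, Y., Ishai, Y., Kushilevitz, E. and Malkin, T. (2000). Protecting data privacy in private information retrieval schemes. \emph{Journal of Computer and System Sciences} 60.
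\item Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. \emph{Annals of Probability} 38.
\item Gomez-Rodriguez, M., Balduzzi, D. and Sch\"olkopf, B. (2011). Uncovering the temporal dynamics of diffusion networks. \emph{ICML}.
\item Gupta, S., Jalal, A., Parulekar, A., Price, E. and Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. arXiv:2402.12727.
\item Hoffmann, J., Basu, S., Goel, S. and Caramanis, C. (2020). Learning mixtures of graphs from epidemic cascades. \emph{ICML}.
\item Kannan, R., Lov\'asz, L. and Simonovits, M. (1997). Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. \emph{Random Structures and Algorithms} 11.
\item Knill, E., Laflamme, R. and Milburn, G. (2001). A scheme for efficient quantum computation with linear optics. \emph{Nature} 409.
\item Lloyd-Smith, J., Schreiber, S., Kopp, P. and Getz, W. (2005). Superspreading and the effect of individual variation on disease emergence. \emph{Nature} 438.
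\item Lyubashevsky, V. (2005). The parity problem in the presence of noise, decoding random linear codes, and the subset sum problem. \emph{APPROX-RANDOM}.
\item Rosenkrantz, D., Vullikanti, A., Ravi, S., Stearns, R., Levin, S., Poor, H. and Marathe, M. (2022). Fundamental limitations on efficiently forecasting certain epidemic measures in network models. \emph{PNAS} 119.
\item Shapiro, M. and Delgado-Eckert, E. (2012). Finding the probability of infection in an SIR network is NP-hard. \emph{Mathematical Biosciences} 240.
\item Sontag, D. and Roy, D. (2011). Complexity of inference in latent Dirichlet allocation. \emph{NIPS}.
\item Wang, S., Hu, X., Yu, P. and Li, Z. (2014). MMRate: inferring multi-aspect diffusion networks with multi-pattern cascades. \emph{KDD}.
\item Yuan, Y., Huang, S. and Adeel, A. B. (2025). Inferring diffusion structures of heterogeneous network cascade. arXiv:2506.19142.
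\end{list}

\end{document}
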